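# MHE with linearly updated parameter priors: A sharp stability threshold at one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the parameter prior in moving horizon estimation (MHE) may follow past estimates when the data need not be informative. Muntwiler, Köhler and Zeilinger proved that a constant prior gives practically robustly stable state estimates under an exponential detectability condition. We generate the prior from past estimates by a stable, strictly causal, scalar linear filter $G$. The guarantee survives, for all systems in their class and sufficiently long horizons, if and only if $\operatorname{Re}G<1/2$ on the unit circle. Necessity is witnessed by one smooth system with three unconstrained parameters. If $\operatorname{Re}G$ exceeds $1/2$, then for every horizon and all positive definite weights, a bounded input makes its state estimation error grow exponentially without any noise. In particular, a convex combination of the constant prior and the previous estimate is safe for the whole class exactly when the constant prior has the larger weight. The error of standard MHE can grow by any factor below two per horizon, and two is optimal for long horizons.

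## I. Introduction

Models used for monitoring and control usually contain uncertain parameters, which MHE estimates together with the state. A finite window of data may not identify them. The cost therefore penalizes the distance to a prior value, commonly an earlier estimate. This carries information forward, but it also feeds the estimator's errors back into it.

Muntwiler, Köhler and Zeilinger [1] showed numerically that this feedback can cause drift under noise when persistency of excitation (PE) fails. They proved that freezing the prior restores practical robust stability. A frozen prior biases the estimate even when the data are informative, and [1] closes by asking how to recover the performance of standard MHE in that case.

Adaptive control suggests an answer: update the prior, but let it leak slowly toward its initial value. We show that this fails for nonlinear models and find exactly how much leakage is needed.

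#### Related work

Robust stability of discounted MHE with known parameters is established in [2]. The extension to estimating a function of the state, with an unbounded horizon, is given in [3]. The closest result to ours is [1, Thm. 1], which treats the constant prior. Schiller and Müller [4] update the prior only when an excitation condition holds for the pair of true and estimated trajectories. Other schemes adapt the prior weighting [5], [6]. To our knowledge, no necessary and sufficient condition on a class of prior updates has been given.

Noise-driven parameter drift is classical [7], as is its prevention by leakage, or $\sigma$-modification [8]. Our sufficient condition combines the one-window estimate of [1], [2] with the small-gain argument behind the circle criterion [9]. Using planar rotations to make a small-gain bound exact is familiar from complex stability radii [10]. A positive-real condition involving $1/2$ also occurs, for a different problem, in recursive identification [11]. The main new step here is to realize the worst case of the abstract feedback loop by the minimizers of overlapping MHE problems for one fixed system.

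#### Contribution

In Section III, a scalar quadratic model with an unconstrained parameter shows that standard MHE can diverge without noise. This persists for adaptive prior weights that are bounded away from zero and grow at most linearly, although the sensitivity Gramian stays positive definite.

In Section IV, we prove that $\operatorname{Re}G<1/2$ characterizes the stable scalar linear filters that preserve the guarantee of [1] for long horizons. We give an explicit horizon condition below the threshold and the long-horizon worst-case growth rate above it. We also show that no such filter improves the order of the worst-case offset in [1].

Section V shows that the threshold is caused by nonconvexity. It also shows that, on a persistently excited example, every admissible filter leaves more than half of the bias of the constant prior.

#### Notation

We write $\|x\|_P^2=x^\top Px$, $[x]_i$ for the $i$-th component of $x$, and $\lambda_{\min},\lambda_{\max}$ for extreme eigenvalues. We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and set $e_3=(0,1)$.

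## II. Setup and Preliminaries

### A. Problem Formulation

As in [1], the system is
$$
x_{t+1}=f(x_t,u_t,w_t,\theta),\qquad y_t=h(x_t,u_t,w_t,\theta), \tag{1}
$$
with state $x_t\in\mathbb X$, known input $u_t$, noise $w_t\in\mathbb W$ and constant parameter $\theta\in\Theta$. The constraint sets may be whole spaces. The estimator receives the past inputs, priors $\bar x_0\in\mathbb X$ and $\bar\theta_0\in\Theta$, and nominal values $\bar w_j,\bar y_j$ of past noises and outputs. *Noise-free* means $w=\bar w=0$ and $\bar y=y$.

**Definition 1.** An estimator is *$\delta$-IOpS* with offset coefficient $\epsilon\ge0$ if there are $C>0$ and $\lambda\in(0,1)$ such that
$$
\|\hat x_t-x_t\|\le C\lambda^t\big(\|\bar x_0-x_0\|+\|\bar\theta_0-\theta\|\big)+C\sum_{j=0}^{t-1}\lambda^{t-1-j}\big(\|w_j-\bar w_j\|+\|y_j-\bar y_j\|\big)+\epsilon\|\bar\theta_0-\theta\|
$$
for all times, inputs, trajectories and data.

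This is the sum form of the incremental input-to-output practical stability proved in [1]. The two forms agree up to a change of constants.

### B. Detectability

**Assumption 1.** There are a function $W$, matrices $P_1,P_{\rm x},P_\theta\succ0$ and $Q,R\succeq0$, and $\eta\in(0,1)$ such that
$$
\|x-\tilde x\|_{P_1}^2\le W(x,\tilde x,\theta,\tilde\theta)\le\|x-\tilde x\|_{P_{\rm x}}^2+\|\theta-\tilde\theta\|_{P_\theta}^2,
$$
$$
W(x^+,\tilde x^+,\theta,\tilde\theta)\le\eta W(x,\tilde x,\theta,\tilde\theta)+\|w-\tilde w\|_Q^2+\|y-\tilde y\|_R^2
$$
for any two admissible transitions of (1) with a common input.

By [1, Prop. 1], this holds exactly when some estimator achieves $\epsilon=0$. It does not require PE. Fix $\kappa\ge1$ with $P_{\rm x}\preceq\kappa P_1$.

### C. MHE for State and Parameter Estimation

Let $M\ge1$, $M_t=\min\{t,M\}$, $\hat x_0=\bar x_0$ and $\hat\theta_0=\bar\theta_0$. Given a prior $\bar\theta_t$, the MHE minimizes
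$$
V_t=\eta^{M_t}\Big(\|\hat x_{t-M_t|t}-\hat x_{t-M_t}\|_{P_{\rm x}}^2+\|\hat\theta_t-\bar\theta_t\|_{P_\theta}^2\Big)+\sum_{j=t-M_t}^{t-1}\eta^{t-1-j}\Big(\|\hat w_{j|t}-\bar w_j\|_Q^2+\|\hat y_{j|t}-\bar y_j\|_R^2\Big) \tag{2}
$$
over all admissible parameters and trajectories of (1) on the window. It returns $\hat x_t=\hat x_{t|t}$ and $\hat\theta_t$. As in [1], we assume that a global minimizer exists and is used.

The *leaky prior* is
$$
\bar\theta_t=(1-\ell)\bar\theta_0+\ell\,\hat\theta_{t-M_t},\qquad \ell\in[0,1]. \tag{3}
$$
Equivalently, one penalizes the squared distances to $\bar\theta_0$ and $\hat\theta_{t-M_t}$ with weights $1-\ell$ and $\ell$. Standard MHE has $\ell=1$. For $\ell=0$, [1, Thm. 1] gives $\delta$-IOpS with $\epsilon=O(\eta^{M/2})$ whenever
$$
\rho_M:=4\kappa\eta^M<1.
$$

## III. Motivating Example

Both of our counterexamples are unconstrained systems of the form
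$$
x_{t+1}=[\,I\ \ 0\,]\,h_0(u_t,\theta),\qquad y_t=h_0(u_t,\theta)+w_t,\qquad h_0(u,0)=0. \tag{4}
$$
Their state can be estimated by copying part of the last measurement. Since $\|x^+-\tilde x^+\|^2\le2\|y-\tilde y\|^2+2\|w-\tilde w\|^2$, a small multiple of $\|x-\tilde x\|^2$ satisfies Assumption 1 for any positive definite weights and any $\eta\in(0,1)$.

The *nominal experiment* is noise-free, with $\theta=0$ and $x_0=\bar x_0=0$. All true states and outputs then vanish. For positive definite weights, eliminating the initial state and the noise from (2) shows that $\hat\theta_t$ minimizes
$$
\eta^{M_t}\|\vartheta-\bar\theta_t\|_{P_\theta}^2+\sum_{j=t-M_t}^{t-1}\eta^{t-1-j}\|h_0(u_j,\vartheta)\|_S^2,\qquad S=(Q^{-1}+R^{-1})^{-1}. \tag{5}
$$
For continuous $h_0$, a minimizer exists by coercivity. All our lower bounds on divergence also allow $\eta=1$. Write $\sigma_M=\sum_{i=0}^{M-1}\eta^i$.

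Consider first the scalar model
$$
h_0(u,\theta)=[u]_1\theta-[u]_2\theta^2. \tag{6}
$$

**Proposition 1 (Noise-free divergence).** Consider (4), (6) in the nominal experiment, with prior (3), any $M\ge1$ and any $\bar\theta_0>0$.

(a) Let $\ell=1$, and let $P_\theta$ be adapted by any causal rule. Let $p_k$ be the value of $\eta^MP_\theta$ at time $kM$. If the rule ensures $\inf_kp_k>0$ and $\sum_k1/p_k=\infty$, then an input converging to $(1,0)$ gives $|\hat x_{kM}-x_{kM}|\to\infty$.

(b) Let the weights be fixed, $\ell>1/2$ and $1<\zeta<2\ell$. Then a convergent input gives $|\hat x_{kM}-x_{kM}|\ge c\zeta^k$ for all $k\ge1$, with $c>0$.

*Proof.* Fix $\beta\in(1,2)$ and $K>0$. For $(k-1)M\le j<kM$, apply
$$
u_j=K\big(1,\ 1/(\beta\bar\theta_{kM})\big).
$$
The number $\bar\theta_{kM}$ depends only on earlier inputs, and the argument below shows inductively that it is positive. Substitute $\vartheta=\xi\bar\theta_{kM}$. At time $kM$, the cost (5) is proportional to
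$$
p_k(\xi-1)^2+s\chi(\xi)^2,\qquad \chi(\xi)=\xi(1-\xi/\beta),\qquad s=K^2S\sigma_M.
$$
Since $\chi$ is symmetric about $\beta/2<1$, every $\xi<\beta/2$ has a larger cost than $\beta-\xi$. The derivative of the cost is negative on $[\beta/2,1]$ and positive on $[\beta,\infty)$. Every minimizer therefore lies in $(1,\beta)$ and satisfies
$$
p_k(\xi-1)=s\chi(\xi)(2\xi/\beta-1).
$$
The right side is at least $\mu(\beta-\xi)$, where $\mu=s(2-\beta)/\beta^2$, and at most $s\chi(\xi)$. Hence $\xi-1\ge(\beta-1)\mu/(p_k+\mu)$ and $\chi(\xi)\ge p_k(\xi-1)/s$. Using (3) and $\hat x_{kM}=K\bar\theta_{kM}\chi(\xi)$, we obtain
$$
\bar\theta_{(k+1)M}\ge\ell\Big(1+\frac{(\beta-1)\mu}{p_k+\mu}\Big)\bar\theta_{kM},\qquad
\hat x_{kM}\ge\frac{K(\beta-1)(2-\beta)}{\beta^2}\,\frac{p_k}{p_k+\mu}\,\bar\theta_{kM}.
$$
For (a), take $K=1$ and $\beta=3/2$. The product of the growth factors diverges, while $p_k/(p_k+\mu)$ is bounded away from zero. For (b), take $\beta\in(\zeta/\ell,2)$ and then $K$ so large that the growth factor is at least $\zeta$. In both cases $u_j\to(K,0)$. ∎

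Each of these windows admits a second exact explanation of the data, at $\beta\bar\theta_{kM}$. It is closer to the prior than the true parameter is, but lies on the opposite side. The estimator therefore moves away from the truth.

A test based on linearization does not detect this. In (a), $|\partial h_0/\partial\theta|\ge1/3$ throughout each of these windows, whether it is evaluated at the true parameter, the prior or the new estimate.

## IV. Moving Horizon Estimation with Filtered Priors

### A. Moving Horizon Estimation Formulation

We now allow the prior to depend on all earlier estimates:
$$
\bar\theta_t=\bar\theta_0+\sum_{k=1}^{t}g_k(\hat\theta_{t-k}-\bar\theta_0),\qquad G(z)=\sum_{k\ge1}g_kz^{-k}. \tag{7}
$$
Throughout, a *filter* has real scalar coefficients with $r_0:=\limsup_k|g_k|^{1/k}<1$. The constant prior is $G=0$, and (3) is $G=\ell z^{-M}$. Moving averages and exponential smoothing are also included.

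For $r>r_0$, define
$$
\gamma_r=\sup_{|z|\ge r}\frac{|G(z)|}{|1-G(z)|}\in[0,\infty].
$$
We have $|1-G|^2-|G|^2=1-2\operatorname{Re}G$ and $G(\infty)=0$. The maximum principle for $\operatorname{Re}G$ therefore gives
$$
\gamma_r<1\quad\Longleftrightarrow\quad\max_{|z|=r}\operatorname{Re}G(z)<\tfrac12. \tag{8}
$$

### B. Theoretical Analysis

Set $\nu=\|\bar\theta_0-\theta\|_{P_\theta}$ and $v_j=\|w_j-\bar w_j\|_Q^2+\|y_j-\bar y_j\|_R^2$.

**Theorem 1 (Upper bound).** Let Assumption 1 hold, and let $r>r_0$ satisfy
$$
\gamma_r^2+\rho_Mr^{-2M}<1. \tag{9}
$$
Put $\Delta=\sqrt{1-\rho_Mr^{-2M}}-\gamma_r$. Then the MHE (2), (7) satisfies
$$
\|\hat x_t-x_t\|_{P_1}\le C\Big(r^{2t}\big(\|\bar x_0-x_0\|_{P_{\rm x}}^2+\nu^2\big)+\sum_{j=0}^{t-1}r^{2(t-1-j)}v_j\Big)^{1/2}+\frac{2\eta^{M/2}}{\Delta}\Big(\sum_{k=0}^tr^{2k}\Big)^{1/2}\nu, \tag{10}
$$
where $C$ depends only on $G,M,r,\eta,\kappa$. In particular, it is $\delta$-IOpS if $\gamma_1^2+\rho_M<1$.

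The proof is in Appendix A. For $G=0$, the last condition is exactly the horizon condition of [1].

For the converse, let $\psi(s)=e^{-1/s}$ for $s>0$ and $\psi(s)=0$ otherwise. Consider (4) with $x,\theta\in\mathbb R^3$ and the smooth map
$$
h_0(u,\theta)=\begin{bmatrix}\alpha\theta\\ q(u,\theta)\end{bmatrix},\qquad
q(u,\theta)=K\|\theta\|^2\,\|B\theta-b\|^2\,\Big(\psi\big(\underline c-[B\theta]_3\big)+\psi\big([B\theta]_3-\overline c\big)\Big). \tag{11}
$$
The input $u$ consists of the scalars $\alpha,K,\underline c,\overline c$, the vector $b\in\mathbb R^3$ and the matrix $B\in\mathbb R^{3\times3}$. The system does not depend on the filter, the horizon or the weights.

**Theorem 2 (Lower bounds).** Consider (4), (11) in the nominal experiment. Take any filter $G$, any $M\ge1$, any $\eta\in(0,1]$, any $P_{\rm x},P_\theta,Q,R\succ0$ and any $\bar\theta_0\ne0$. The following hold for every choice of global minimizers.

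(a) If $\operatorname{Re}G(z)>1/2$ for some $|z|>1$, then there are a bounded input and $c>0$ such that
$$
\|\hat x_t-x_t\|\ge c|z|^t\qquad\text{for all }t>M.
$$

(b) If $\operatorname{Re}G(z)=1/2$ for some $|z|=1$, then there is $c>0$ such that, for every $T>M$, some input gives
$$
\|\hat x_T-x_T\|\ge c\sqrt{T-M}.
$$

(c) If $\eta<1$, then for every $T>M$, some input gives
$$
\|\hat x_T-x_T\|\ge c\,\eta^{M/2}\|\bar\theta_0-\theta\|,
$$
where $c>0$ depends only on $\eta$ and the weights.

The proof is in Appendix B. In (b) and (c), the inputs need not be bounded uniformly in $T$. This suffices because Definition 1, like the guarantee in [1], is uniform over all inputs.

**Corollary 1 (Exact criterion).** For a filter $G$, the following are equivalent.

1. For every system satisfying Assumption 1, the MHE (2), (7) is $\delta$-IOpS for all sufficiently large $M$.
2. For the system (4), (11), it is $\delta$-IOpS for some $M$, some $\eta\in(0,1]$ and some positive definite weights.
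3. $\operatorname{Re}G(z)<1/2$ for all $|z|=1$.

In this case $\epsilon=O(\eta^{M/2})$ as $M\to\infty$, and this order cannot be improved over the class.

*Proof.* Statement 1 implies 2, since (4), (11) satisfies Assumption 1.

The mean of $\operatorname{Re}G$ on the unit circle is zero. If 3 fails, $\operatorname{Re}G$ therefore takes the value $1/2$ there, and Theorem 2(b) contradicts 2.

If 3 holds, continuity and (8) give $r\in(\max\{r_0,\sqrt\eta\},1)$ with $\gamma_r<1$. Then $\rho_Mr^{-2M}\to0$, so (10) yields 1 and the stated offset. Letting $T\to\infty$ in Theorem 2(c) shows that its order is optimal. ∎

**Remark 1 (Exact growth rate).** Suppose $\operatorname{Re}G$ exceeds $1/2$ on the unit circle, and let
$$
r_*=\sup\{|z|>1:\operatorname{Re}G(z)>1/2\}.
$$
By Theorem 2(a), growth at any rate below $r_*$ occurs for every horizon. For $r>r_*$, the open mapping theorem and (8) give $\gamma_r<1$. Theorem 1 then bounds the error by $O(r^t)$ for bounded $v_j$ and all sufficiently large $M$. Thus $r_*$ is the worst-case growth rate in the limit of long horizons.

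### C. Motivating Example Revisited

**Corollary 2 (Leakage threshold).** Consider the prior (3).

(a) If $\ell<1/2$, the MHE is $\delta$-IOpS under Assumption 1 whenever
$$
\Big(\frac{\ell}{1-\ell}\Big)^2+4\kappa\eta^M<1.
$$

(b) If $\ell\ge1/2$, it is not $\delta$-IOpS for (4), (11), whatever the horizon and the positive definite weights.

(c) If $\ell=1$, Assumption 1 holds, $\rho_M\le1$ and $v_j$ is bounded, then $\|\hat x_t-x_t\|=O\big((2+\rho_M)^{t/M}\big)$.

*Proof.* For $r^M>\ell$ we have $\gamma_r=\ell/(r^M-\ell)$, so (a) follows from Theorem 1. Part (b) follows from Corollary 1. For (c), take $r^M=2+\rho_M$. The left side of (9) is then at most $(1+\rho_M)^{-1}+\rho_M/4<1$. ∎

Since $\rho_M\to0$, the factor two in Proposition 1(b) is optimal for standard MHE with long horizons.

## V. Discussion

### A. Leakage in Adaptive Estimation

For convex estimation problems, any positive leakage suffices. Suppose Assumption 1 holds, $f$ and $h$ are affine in $(x,w,\theta)$ for each input, and the constraint sets are convex. Then (2) is a convex quadratic cost on a convex set. By first-order optimality, the cost of the true trajectory exceeds the minimum by at least $\eta^{M_t}\|\hat\theta_t-\theta\|_{P_\theta}^2$. This is the usual proximal inequality, compare [12].

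In the notation of Appendix A, it gives $\|\hat\theta_t-\theta\|_{P_\theta}^2\le F_t$. For the prior (3), inequality (13) then holds with $\ell r^{-M}$ in place of $\gamma_r$. The rest of the proof is unchanged, so $\ell^2+\rho_M<1$ implies $\delta$-IOpS. The failure for $1/2\le\ell<1$ is therefore due to nonconvexity.

### B. Performance under PE

Consider the noise-free scalar system (4) with $h_0(u,\theta)=\theta$. For $t\ge M$, (5) gives
$$
\hat\theta_t-\theta=\delta(\bar\theta_t-\theta),\qquad \delta=\frac{\eta^MP_\theta}{\eta^MP_\theta+S\sigma_M}\in(0,1).
$$
If $G$ satisfies the criterion of Corollary 1, then $1-\delta G$ has no zero in $|z|\ge1$. The recursion is stable, and
$$
\lim_{t\to\infty}(\hat x_t-x_t)=\frac{1-G(1)}{1-\delta G(1)}\;\delta(\bar\theta_0-\theta).
$$
The constant prior gives $\delta(\bar\theta_0-\theta)$, whereas standard MHE gives zero. Since $G(1)<1/2$, the fraction exceeds $1/2$. Hence every filter that preserves the general guarantee leaves more than half of the bias. Within the class (7), and for equal horizons and weights, this answers the closing question of [1] in the negative.

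### C. Constraints and Nonlinear Updates

Divergence requires an unbounded parameter set. If the prior stays bounded, through a constraint or a projection, then (12) gives bounded errors for bounded noise and $\rho_M<1$. The resulting offset bound depends on the size of that set.

The criterion does not cover nonlinear updates such as the monitored rule of [4]. Its excitation condition compares pairs of trajectories, so it is not contradicted by the observation on linearizations in Section III. For general filters, our necessity proof uses three parameters, and we make no claim of necessity in lower dimensions.

## VI. Conclusion

Among stable scalar linear updates of the parameter prior, the long-horizon guarantee of [1] extends exactly to those with $\operatorname{Re}G<1/2$ on the unit circle. Beyond this threshold, an arbitrarily small prior error can grow exponentially under a bounded input and perfect measurements. Below it, neither the order of the worst-case offset nor the bias under PE can be removed. Combining the robustness of a constant prior with the accuracy of standard MHE therefore requires more than linear filtering of past estimates.

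## Appendix

### A. Proof of Theorem 1

*One window.* This step follows [1], [2]. Define
$$
E_t=\|\hat x_t-x_t\|_{P_{\rm x}}^2,\qquad a_t=\|\bar\theta_t-\theta\|_{P_\theta}^2,\qquad n_t=\sum_{j=t-M_t}^{t-1}\eta^{t-1-j}v_j,
$$
and $F_t=E_{t-M_t}+a_t+\eta^{-M_t}n_t$. The true trajectory is feasible with cost $\eta^{M_t}F_t$, so the optimal cost satisfies $V_t^*\le\eta^{M_t}F_t$.

Apply Assumption 1 along the window to the optimal and true trajectories. Split each difference at the corresponding prior or nominal value, using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. This gives $\|\hat x_t-x_t\|_{P_1}^2\le2V_t^*+2\eta^{M_t}F_t$. With $d_t=\hat\theta_t-\bar\theta_t$, we conclude that
$$
\|d_t\|_{P_\theta}^2\le F_t,\qquad \|\hat x_t-x_t\|_{P_1}^2\le4\eta^{M_t}F_t,\qquad E_t\le4\kappa\eta^{M_t}F_t. \tag{12}
$$

*The filter.* Put
$$
\Phi_t^2=\sum_{s=0}^tr^{-2s}F_s,\qquad Z_t^2=\sum_{s=0}^tr^{-2s},\qquad D_t^2=E_0+\nu^2+\sum_{j=0}^{t-1}r^{-2(j+1)}v_j.
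$$
Substituting $\hat\theta=\bar\theta+d$ in (7) shows that $\bar\theta-\bar\theta_0$ is the output of the causal filter $G/(1-G)$ with input $d$. This transfer function is analytic on $|z|\ge r$ and bounded there by $\gamma_r$. Parseval's identity on $|z|=r$, applied to $d$ truncated at time $t$, and (12) give
$$
\sum_{s=0}^tr^{-2s}\|\bar\theta_s-\bar\theta_0\|_{P_\theta}^2\le\gamma_r^2\Phi_t^2.
$$
By Minkowski's inequality,
$$
\sum_{s=0}^tr^{-2s}a_s\le(\gamma_r\Phi_t+\nu Z_t)^2. \tag{13}
$$

*Closing the loop.* Below, $C$ denotes constants depending only on $G,M,r,\eta,\kappa$. Each $v_j$ occurs in $n_s$ only for $1\le s-j\le M$. Hence $\sum_{s\le t}r^{-2s}\eta^{-M_s}n_s\le CD_t^2$.

For $t<M$, we have $E_{s-M_s}=E_0$ for all $s\le t$, and $\nu Z_t\le CD_t$. Summing the definition of $F_s$ and taking square roots yields $\Phi_t\le\gamma_r\Phi_t+CD_t$. Thus $\Phi_t\le CD_t$.

For $t\ge M$, the last inequality in (12) gives
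$$
\sum_{s=0}^tr^{-2s}E_{s-M_s}\le E_0Z_{M-1}^2+4\kappa r^{-2M}\Phi_{M-1}^2+\rho_Mr^{-2M}\Phi_t^2.
$$
Since $D_t$ is nondecreasing, it follows that
$$
(1-\rho_Mr^{-2M})\Phi_t^2\le(\gamma_r\Phi_t+\nu Z_t)^2+CD_t^2.
$$
Therefore $\Delta\Phi_t\le\nu Z_t+CD_t$. In both cases, (12) gives $\|\hat x_t-x_t\|_{P_1}\le2\eta^{M_t/2}r^t\Phi_t$, which proves (10).

Finally, suppose $\gamma_1^2+\rho_M<1$. Then $1-G$ has no zeros near the unit circle, so $\gamma_r$ is continuous at $r=1$. Thus (9) holds for some $r<1$, and (10) implies Definition 1. ∎

### B. Proof of Theorem 2

Here $\theta=0$ and $\nu=\|\bar\theta_0\|_{P_\theta}>0$. Choose $L$ with $L^\top L=P_\theta$ and $L\bar\theta_0=\nu e_3$. Set
$$
\bar g=\sum_k|g_k|,\qquad c_0^2=\frac{\eta^M\lambda_{\min}(P_\theta)}{\sigma_M\lambda_{\max}(S)},\qquad c_1=\frac{c_0}{\sqrt{\lambda_{\max}(P_\theta)}}.
$$
A *target* is a sequence $\varphi_t\in\mathbb R^3$ with $\varphi_t=\nu e_3$ for $t\le M$. Its associated prior and height are
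$$
\pi_t=\nu e_3+\sum_{k=1}^tg_k(\varphi_{t-k}-\nu e_3),\qquad \tau_t=[\varphi_t]_3.
$$
The next lemma makes the MHE follow a target that stays closer to its prior than the true parameter does. The heights separate overlapping windows: each sample is compatible with the next $M$ target points, while a full window singles out one of them.

**Lemma 1.** Let $M<T\le\infty$. Let $\varphi$ be a target with nondecreasing heights. Let $m_t>0$ and $\omega_t\ge0$ be nondecreasing, with $\omega_t=0$ for $t\le M$. Suppose that for some $\delta>0$ and all integers $M<t\le T$,
$$
\|\pi_t\|\le m_t,\qquad \tau_{t+1}-\tau_t\ge\delta m_t,\qquad \|\varphi_t-\pi_t\|+\omega_t\|\varphi_t\|\le\|\pi_t\|-\delta m_t. \tag{14}
$$
For every $\varepsilon>0$, there is a constant $K$ such that the input
$$
\alpha_j=c_0\omega_{j+1},\quad B_j=\frac{L}{m_{j+1}},\quad b_j=\frac{\varphi_{j+1}}{m_{j+1}},\quad \underline c_j=\frac{\tau_{j+2}}{m_{j+1}},\quad \overline c_j=\frac{\tau_{j+M}}{m_{j+1}} \tag{15}
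$$
gives, for all $t\le T$,
$$
\|L\hat\theta_t-\varphi_t\|\le\varepsilon m_t,\qquad \|\hat x_t-x_t\|\ge c_1\omega_t\big(\|\varphi_t\|-\varepsilon m_t\big).
$$

*Proof.* The second claim follows from the first, since $x_t=0$ and $\hat x_t=c_0\omega_t\hat\theta_t$. We may assume $2\varepsilon\le\delta$ and $4\bar g\varepsilon\le\delta$. Choose $K$ so that
$$
\frac{4\lambda_{\max}(P_\theta)}{K\delta^2m_0\sqrt{\lambda_{\min}(S)}}<\varepsilon^2\psi(\varepsilon). \tag{16}
$$
For $j<M$, we have $\alpha_j=0$ and $B_j\bar\theta_0=b_j$. By induction, $\bar\theta_0$ is the unique zero of (5) for $t\le M$. The first claim therefore holds at these times.

Now let $M<t\le T$, and assume the claim at all earlier times. Write $\hat\xi=L\hat\theta_t$ and $\bar\xi=L\bar\theta_t$. By (7),
$$
\|\bar\xi-\pi_t\|\le\bar g\varepsilon m_t\le\delta m_t/4.
$$
For every $j$ in the window, $q(u_j,L^{-1}\varphi_t)=0$. For $j=t-1$ this follows from the choice of $b_j$, and otherwise from $\tau_{j+2}\le\tau_t\le\tau_{j+M}$.

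Compare the values of (5) at $\hat\theta_t$ and $L^{-1}\varphi_t$, and divide by $\eta^M$. Since $\eta\le1$ and $\alpha_j\le c_0\omega_t$ on the window,
$$
\|\hat\xi-\bar\xi\|^2+\lambda_{\min}(S)\sum_{j=t-M}^{t-1}q(u_j,\hat\theta_t)^2\le\big(\|\varphi_t-\bar\xi\|+\omega_t\|\varphi_t\|\big)^2.
$$
By (14), the bracket on the right is at most $\|\pi_t\|-3\delta m_t/4$. It is hence at most both $m_t$ and $\|\bar\xi\|-\delta m_t/2$. Consequently,
$$
\|\hat\xi\|\ge\delta m_t/2,\qquad q(u_j,\hat\theta_t)\le m_t/\sqrt{\lambda_{\min}(S)}.
$$
By (16), the product of the last two factors of $q(u_j,\hat\theta_t)$ is less than $\varepsilon^2\psi(\varepsilon)$. For every $j$ in the window, it follows that
$$
\|\hat\xi-\varphi_{j+1}\|<\varepsilon m_{j+1}\qquad\text{or}\qquad \tau_{j+2}-\varepsilon m_{j+1}<[\hat\xi]_3<\tau_{j+M}+\varepsilon m_{j+1}.
$$
For $j=t-M$, both alternatives imply $[\hat\xi]_3<\tau_t+\varepsilon m_t$. For $j=t-1$, the second alternative would imply
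$$
[\hat\xi]_3>\tau_{t+1}-\varepsilon m_t\ge\tau_t+\varepsilon m_t,
$$
a contradiction. Hence $\|\hat\xi-\varphi_t\|<\varepsilon m_t$. ∎

*Proof of (a).* Put $r=|z|>1$. Start with the target $\varphi_t^0=(az^t,\nu)$ for $t>M$, where $a>0$. Its prior is $\pi_t^0=(az^tG_t,\nu)$, where
$$
G_t=\sum_{k=1}^{t-M-1}g_kz^{-k}\longrightarrow G(z).
$$
Therefore
$$
\|\pi_t^0\|^2-\|\varphi_t^0-\pi_t^0\|^2=\nu^2+a^2r^{2t}\big(2\operatorname{Re}G_t-1\big).
$$
The last bracket has a positive limit. For small $a$, the right side is thus bounded below by a positive multiple of $r^{2t}$ for all $t>M$. Both norms on the left are $O(r^t)$, so there is $\delta_0>0$ with
$$
\|\pi_t^0\|-\|\varphi_t^0-\pi_t^0\|\ge2\delta_0r^t.
$$
For $t>M$, set $\varphi_t=\varphi_t^0+a'r^te_3$ and $\omega_t=\omega$. This changes the prior by at most $a'\bar gr^t$. For small $a',\omega>0$,
$$
\|\varphi_t-\pi_t\|+\omega\|\varphi_t\|\le\|\pi_t\|-\delta_0r^t,\qquad \tau_{t+1}-\tau_t=a'(r-1)r^t.
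$$
Thus (14) holds for $T=\infty$ and $m_t=m_0r^t$, with $m_0$ large and $\delta$ small. The input (15) is bounded because $\|\varphi_t\|=O(r^t)$. Since $\|\varphi_t\|\ge ar^t$, Lemma 1 with $\varepsilon=a/(2m_0)$ gives $\|\hat x_t-x_t\|\ge c_1\omega ar^t/2$.

*A common step for (b) and (c).* Suppose a target $\varphi^0$ lies in $\mathbb C\times\{\nu\}$ and satisfies
$$
\|\varphi_t^0-\pi_t^0\|<\|\pi_t^0\|\qquad\text{for all }t>M. \tag{17}
$$
Fix $T>M$. Replace $\varphi_T^0$ by $\pi_T^0$, which lies in the same plane. This leaves the priors up to time $T$ unchanged. Set $\omega_t=0$ for $t<T$ and $\omega_t=1/2$ for $t\ge T$. Finally, add $a'(t-M)e_3$ to the target for $t>M$.

For small $a'>0$, the finitely many strict inequalities
$$
\|\varphi_t-\pi_t\|+\omega_t\|\varphi_t\|<\|\pi_t\|,\qquad M<t\le T,
$$
hold by continuity. Hence (14) holds with constant $m_t$ and small $\delta$. Also $\|\varphi_T\|\ge\|\pi_T^0\|$. For small $\varepsilon$, Lemma 1 gives an input with
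$$
\|\hat x_T-x_T\|\ge c_1\|\pi_T^0\|/4. \tag{18}
$$

*Proof of (b).* Let $A_t=a\sqrt{\max\{t-M,0\}}$ for all integers $t$, and take $\varphi_t^0=(A_tz^t,\nu)$. Since $|z|=1$ and $\sum_k\operatorname{Re}(g_kz^{-k})=1/2$,
$$
\|\pi_t^0\|^2-\|\varphi_t^0-\pi_t^0\|^2=\nu^2-2\sum_{k\ge1}\operatorname{Re}(g_kz^{-k})\,A_t(A_t-A_{t-k}).
$$
We have $0\le A_t(A_t-A_{t-k})\le A_t^2-A_{t-k}^2\le a^2k$. Hence (17) holds whenever $a>0$ satisfies $2a^2\sum_kk|g_k|<\nu^2$. By (17) and the triangle inequality,
$$
\|\pi_T^0\|>\tfrac12\|\varphi_T^0\|\ge\tfrac a2\sqrt{T-M}.
$$
The claim follows from (18).

*Proof of (c).* The constant target $\varphi_t^0=\nu e_3$ has $\pi_t^0=\nu e_3$ and satisfies (17) for every filter. Apply (18), using $\sigma_M\le1/(1-\eta)$ in the definition of $c_1$ and $\nu\ge\sqrt{\lambda_{\min}(P_\theta)}\,\|\bar\theta_0\|$. ∎
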